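# COMPOSITION OPERATORS IN SOBOLEV SPACES ON A CUSP

Claude

*Autonomous unpublished manuscript*

**Key words:** composition operators, Sobolev spaces, cusps, Morrey conditions, automatic continuity.

**AMS Mathematics Subject Classification:** 46E35, 47H30.

**Abstract.** We describe all functions which act by composition on $W^m_p(\Omega)$, where $\Omega$ is an outward power cusp, $m\ge2$ and $1\le p<\infty$. For an explicit open range of the parameters, the answer is a tangential Morrey condition on the $m$-th derivative, which must hold at every point but need not hold uniformly. In that range, some composition operators take $W^m_p(\Omega)$ to itself and are neither bounded nor continuous. This already happens for $W^2_2$ on the plane domain $0<x<1$, $|y|<x^2$. We also determine the points of discontinuity.

## 1 Introduction

For $f:\mathbb R\to\mathbb R$, we write $T_f(g):=f\circ g$.

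**Definition 1.** Let $E$ be a normed space of real functions. The function $f$ *acts* on $E$ if $T_f(E)\subseteq E$. The operator $T_f$ is *bounded* if it takes bounded subsets of $E$ to bounded subsets of $E$.

Bourdaud's survey [4] is organized around four questions.

- $\mathcal Q_1$: *Does some non-affine function act on $E$?*
- $\mathcal Q_2$: *Which functions act on $E$?*
- $\mathcal Q_3$: *For which of them is $T_f$ bounded?*
- $\mathcal Q_4$: *For which of them is $T_f$ continuous?*

Let $E=W^m_p(\mathbb R^n)$, with $m\ge2$ and $1\le p<\infty$. By the theorems of Dahlberg [8] and Bourdaud [3], a function $f$ with $f(0)=0$ acts on $E$ if and only if

- $f$ is linear, in case $1+1/p<m<n/p$;
- $f''\in L_1(\mathbb R)$, in case $m=2$, $p=1$, $n\ge3$;
- $f'$ belongs locally uniformly to $W^{m-1}_p(\mathbb R)$, in case $m=n/p$, $p>1$;
- $f$ belongs locally to $W^m_p(\mathbb R)$, in the other cases.

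The answer to $\mathcal Q_3$ and $\mathcal Q_4$ is "all of them". This *automatic continuity* is due to Marcus and Mizel [11] for $m=1$, and to Bourdaud and Moussai [6] for all $m$.

The only general principle in [4] which deduces boundedness from the action alone is Proposition 4.1. It holds on any open set $\Omega$, but controls only functions supported in a ball inside $\Omega$. One may therefore ask whether the boundary can destroy automatic boundedness and continuity. We show that one boundary point suffices. More precisely, we answer all four questions for $E=W^m_p(\Omega)$, where $m\ge2$, $1\le p<\infty$, and
$$
\Omega:=\{(x,y)\in\mathbb R\times\mathbb R^{n-1}:\ 0<x<1,\ |y|<x^\gamma\},\qquad n\ge2,\quad\gamma>1 .
$$
Let us set
$$
d:=1+(n-1)\gamma,\qquad a:=m-\frac dp,
$$
and, if $a>0$,
$$
\theta:=\frac a{a+\gamma-1},\qquad \beta:=(m-1)p\,\theta .
$$
Our results (Theorems 5.1, 7.1, 8.1, 9.1 and 9.2) are the following.

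| Parameters | $f$ acts if and only if | $T_f$ is bounded and continuous |
|---|---|---|
| $a<0$ | $f$ is affine | always |
| $a=0$, $p>1$ | $f'\in W^{m-1}_\infty(\mathbb R)$ | always |
| $a=0$, $p=1$ | $f\in W^m_{\infty,loc}(\mathbb R)$ | always |
| $a>0$, $\beta<1$ | $f\in W^m_{p,loc}(\mathbb R)$ and (1.1) holds | **not always** |
| $a>0$, $\beta\ge1$ | $f\in W^m_{p,loc}(\mathbb R)$ | always |

The condition in the fourth line is that, for every $t\in\mathbb R$, there is a constant $C_t$ such that
$$
\int_I|f^{(m)}|^p\le C_t\,|I|^{1-\beta}\quad\text{for all intervals }I\text{ with }|I|\le1,\ \operatorname{dist}(t,I)\le|I|^\theta. \tag{1.1}
$$
In that case boundedness and continuity are equivalent, and they hold exactly when $C_t$ can be taken locally bounded in $t$. Otherwise $T_f$ is discontinuous precisely at the functions whose value at the vertex lies in a certain closed nowhere dense set. Every such set occurs.

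For instance, take $n=m=p=2$. The classical condition remains valid for $\gamma\le5/3$. Automatic continuity fails for $5/3<\gamma<3$. The condition is $f',f''\in L_\infty$ for $\gamma=3$, and only affine functions act for $\gamma>3$.

Embedding theorems on cusps are classical, see [1] and Maz'ya and Poborchi [13]. Products in Sobolev spaces on irregular domains were studied by Maz'ya and Netrusov [12] and by Cianchi, Pick and Slavíková [7]. Dinca and Isaia [9] gave sufficient conditions for composition between higher order Sobolev spaces on domains. Discontinuous composition operators are known for *vector valued* Sobolev functions, see Hajłasz [10]. We know of no earlier example of a function $f:\mathbb R\to\mathbb R$ which acts on some $W^m_p(\Omega)$, with $m\ge1$ and $p<\infty$, and for which $T_f$ is unbounded or discontinuous.

## 2 Notation

The integers $n,m\ge2$ and the numbers $p\in[1,\infty)$, $\gamma>1$ are fixed. We denote by $\|\cdot\|$ the norm $\sum_{|\alpha|\le m}\|\partial^\alpha g\|_p$ of $E:=W^m_p(\Omega)$, and by $\nabla^kg$ the family of derivatives of order $k$. Constants $c,C>0$ depend only on $n,m,p,\gamma$, unless we indicate otherwise. An element of $W^m_{p,loc}(\mathbb R)$ is always taken to be of class $C^{m-1}$, with a Borel function as $m$-th derivative.

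We put
$$
q:=mp,\qquad\omega(r):=r^{a+\gamma-1},\qquad\Omega(r):=\Omega\cap\{r/2<x<r\}.
$$
Thus $d=q-ap$. If $a>0$, then $r^a=\omega(r)^\theta$ and $r^{(m-1)pa}=\omega(r)^\beta$. For $j\ge0$, let $r_j:=2^{-j}$ and $\Omega_j:=\Omega(r_j)$.

We denote by $B$ the open unit ball of $\mathbb R^{n-1}$, and by $Z$ the cylinder $(0,1)\times B$. We fix $\rho\in C^\infty(\mathbb R)$ with $\rho=1$ on $(-\infty,1/2]$ and $\rho=0$ on $[1,\infty)$.

**Definition 2.** Let $a>0$ and $f\in W^m_{p,loc}(\mathbb R)$. For a compact interval $I$ with $0<|I|\le1$, and for $t\in\mathbb R$, let
$$
A_f(I):=|I|^{\beta-1}\int_I|f^{(m)}|^p,\qquad M_f(t):=\sup\{A_f(I):\ \operatorname{dist}(t,I)\le|I|^\theta\}.
$$
The *singular set* $S_f$ consists of the points $t$ such that $A_f$ is unbounded on the subintervals of every neighborhood of $t$.

Condition (1.1) says that $M_f$ is finite everywhere. The set $S_f$ is closed. By compactness, it is empty if and only if $M_f$ is locally bounded.

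## 3 Sobolev spaces on a cusp

Throughout this section we assume $a\ge0$. Then $q\ge d>n$, so the elements of $E$ are continuous in $\Omega$.

We use the classical embedding $W^1_s(\Omega)\hookrightarrow L_\sigma(\Omega)$, valid for $1\le s\le\sigma<\infty$ and $1/s-1/\sigma\le1/d$, see [1, Chapter 4] or [13]. It gives $W^{k+1}_{q/(k+1)}(\Omega)\hookrightarrow W^k_{q/k}(\Omega)$ for $1\le k<m$. Hence
$$
\|\nabla^kg\|_{L_{q/k}(\Omega)}\le C\|g\|,\qquad1\le k\le m. \tag{3.1}
$$

We need finer information near the vertex. Let
$$
b:=a\ \text{ if }a<1,\qquad b:=1-1/q\ \text{ if }a\ge1,\qquad\omega_j:=r_j^{\,b+\gamma-1}.
$$
Then $0\le b<1$ and $b\le a$. For $g\in E$, put $U_k(x):=\|(\nabla^kg)(x,x^\gamma\,\cdot)\|_{L_p(B)}$, and define the seminorms
$$
N_j(g):=\|\nabla^mg\|_{L_p(\Omega_j)}+\sum_{k=1}^{m-1}r_j^{\,k-b}\operatorname*{ess\,sup}_{r_{j+1}<x<r_j}U_k(x).
$$

**Lemma 3.1.** *For all $g\in E$, $\ \big(\sum_jN_j(g)^p\big)^{1/p}\le C\|g\|$.*

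*Proof.* Let $k<m$ and $v:=\nabla^kg$. The $x$-derivative of $v(x,x^\gamma z)$ is $\partial_xv+\gamma x^{\gamma-1}z\cdot\nabla_yv$. Hence $U_k$ has a representative which is locally absolutely continuous on $(0,1]$, and $|U_k'|\le CU_{k+1}$. Averaging over $(1/2,1)$, we get $U_k(1)\le C\|g\|$.

Put $u_{k,j}:=r_j^{k-b}\sup_{[r_{j+1},r_j]}U_k$ for $1\le k<m$, and
$$
u_{m,j}:=r_j^{m-b-1}\int_{r_{j+1}}^{r_j}U_m .
$$
By the Hölder inequality, $u_{m,j}\le Cr_j^{a-b}\|\nabla^mg\|_{L_p(\Omega_j)}$. Integrating $U_k'$ from $x$ to $1$, we obtain
$$
u_{k,j}\le Cr_j^{k-b}\|g\|+C\sum_{i\le j}2^{-(j-i)(k-b)}u_{k+1,i}.
$$
Since $k-b>0$, we conclude by Young's inequality in $\ell_p$ and downward induction on $k$. □

The next lemma rests on Bourdaud's integration by parts, see [3] and [4, Theorem 9.1].

**Lemma 3.2.** *Let $v\in W^m_p(Z)$ and $[v]:=\sum_{k=1}^m\|\nabla^kv\|_{L_p(Z)}$. Then $v(Z)$ is an interval of length at most $C[v]$, and, for every Borel function $h\ge0$,*
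$$
\int_Zh(v)|\nabla v|^q\le C[v]^{q-1}\int_{v(Z)}h .
$$

*Proof.* We may assume that $v$ has mean zero. Then $v$ has a compactly supported extension $w\in W^m_p(\mathbb R^n)$ of norm at most $C[v]$. Since $q>n$, the space $W^m_p(\mathbb R^n)$ is embedded into $C_b$, $W^1_q$ and $W^2_{q/2}$. This gives the first assertion.

Let $h\ge0$ be continuous with compact support, and let $H(t):=\int_t^\infty h$. If $w$ is smooth, then
$$
\int_{\mathbb R^n}h(w)|\nabla w|^q=\int_{\mathbb R^n}H(w)\operatorname{div}\big(|\nabla w|^{q-2}\nabla w\big)\le C\|h\|_1\|\nabla w\|_q^{q-2}\|\nabla^2w\|_{q/2}.
$$
By mollification, the inequality holds for our $w$. So the image under $v$ of the measure with density $|\nabla v|^q$ is at most $C[v]^{q-1}$ times the Lebesgue measure. Since that image is carried by $v(Z)$, the lemma follows. □

We cut $\Omega_j$, by equidistant hyperplanes $x=\text{const}$, into $\lceil r_j^{1-\gamma}\rceil$ pieces, which we call *cells*.

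**Proposition 3.1.** *Let $g\in E$ and $j\ge0$. For each cell $Q$ of $\Omega_j$, the set $g(Q)$ is an interval of length at most $CN_j(g)\omega_j$. For every Borel function $h\ge0$,*
$$
\int_{\Omega_j}h(g)|\nabla g|^q\le C\kappa_jN_j(g)^{q-1}\max_Q\int_{g(Q)}h, \tag{3.2}
$$
*where $\kappa_j:=r_j^{\,d-\gamma+(b-1)(q-1)}$. Moreover $\kappa_j=\omega_j^{\beta-1}$ if $0<a<1$, and $\kappa_j\le1$ if $a\ge1$.*

*Proof.* Write $r:=r_j$, $\ell:=r^\gamma$ and $Q=\Omega\cap\{x_0<x<x_0+\lambda\}$, where $\ell/4\le\lambda\le\ell/2$. The map
$$
\Phi(s,z):=\big(x_0+\lambda s,\ (x_0+\lambda s)^\gamma z\big)
$$
is a diffeomorphism of $Z$ onto $Q$. The derivatives of orders $1,\dots,m$ of $\Phi/\ell$ and of its inverse are bounded independently of $j$ and $Q$. Thus $v:=g\circ\Phi$ satisfies
$$
[v]\le C\sum_{k=1}^m\ell^{k-n/p}\|\nabla^kg\|_{L_p(Q)} .
$$
For $k<m$, the $k$-th term is at most $(\ell/r)^kr^bN_j(g)$. For $k=m$, we use
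$$
\ell^{m-n/p}=(\ell/r)^{m-1/p}r^a\le(\ell/r)\,r^b .
$$
Hence $[v]\le CN_j(g)\omega_j$. Lemma 3.2 gives the length of $g(Q)$, and also
$$
\int_Qh(g)|\nabla g|^q\le C\ell^{n-q}\big(N_j(g)\omega_j\big)^{q-1}\int_{g(Q)}h .
$$
There are at most $2r/\ell$ cells, and $(r/\ell)\ell^{n-q}\omega_j^{q-1}=\kappa_j$. This proves (3.2).

If $0<a<1$, the exponent in $\kappa_j$ equals $(m-1)pa-(a+\gamma-1)$. If $a\ge1$, it equals $(n-2)\gamma+1/q>0$. □

Adding over the cells, we see that the oscillation of $g$ on $\Omega_j$ is at most $CN_j(g)r_j^b$. With Lemma 3.1, this has three consequences.

- For each $\delta>0$, we have $|g|\le C_\delta\|g\|$ on $\Omega\cap\{x>\delta\}$.
- If $a>0$ or $p=1$, then $E\hookrightarrow L_\infty(\Omega)$, and each $g\in E$ has a limit at the vertex. We denote it by $g(0)$.
- If $a>0$, then
$$
|g-g(0)|\le Cr_j^b\sup_{i\ge j}N_i(g)\quad\text{on }\Omega_j. \tag{3.3}
$$

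**Lemma 3.3.** *Let $0<a<1$. Every $g\in E$ is a limit in $E$ of functions which are equal to $g(0)$ near the vertex.*

*Proof.* It suffices to show that $v_j:=\rho(x/r_j)(g-g(0))$ tends to $0$. It vanishes for $x\ge r_j$. On $\{x<r_{j+1}\}$ it equals $g-g(0)$, whose norm on that set tends to $0$. Since $b=a$, the definition of $N_j$ and (3.3) bound its norm on $\Omega_j$ by
$$
C\sum_{k=0}^mr_j^{k-m}\|\nabla^k(g-g(0))\|_{L_p(\Omega_j)}\le C\sup_{i\ge j}N_i(g),
$$
which also tends to $0$. □

## 4 Test functions

In this section $a$ is arbitrary, and $f$ is a function which acts on $E$.

**Lemma 4.1.** *The function $f$ belongs to $W^m_{p,loc}(\mathbb R)$.*

*Proof.* By composing $f$ with the functions $t+x$, $t\in\mathbb R$, we see that $f$ agrees almost everywhere with some $\tilde f\in W^m_{p,loc}(\mathbb R)$. Now let $g:=t+(x-1/2)_+^{m+1}$. The function $f\circ g$ depends only on $x$. It equals $f(t)$ for $x<1/2$, and $\tilde f\circ g$ for almost all $x>1/2$. Since it belongs to $E$, it has no jump. Thus $f(t)=\tilde f(t)$. □

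Our test functions are affine across the cusp, with a slope which varies slowly along it. Similar functions are used to disprove Korn's inequality on cusps, see [2].

**Lemma 4.2.** *Let $0<r\le1$ and $t\in\mathbb R$. Let $I$ be an interval with center $s$ and length $|I|=\varepsilon\,\omega(r)$, where $\varepsilon>0$. There exists a smooth $\varphi\in E$, vanishing outside $\Omega(r)$, such that*
$$
\|\varphi\|\le C\big(|s-t|\,r^{-a}+\varepsilon\big), \tag{4.1}
$$
$$
\int_{\Omega(r)}|\nabla^m(f\circ(t+\varphi))|^p\ge c\,\varepsilon^q\,r^{(m-1)pa}\,\frac1{|I|}\int_I|f^{(m)}|^p . \tag{4.2}
$$
*If $a>0$ and $|I|\le1$, the right-hand side of (4.2) equals $c\,\varepsilon^{q-\beta}A_f(I)$.*

*Proof.* Fix $\eta\in C_c^\infty(1/2,1)$ with $\eta=1$ on $[5/8,7/8]$. Let $c_0:=2^{-\gamma}/\sqrt n$ and
$$
\varphi(x,y):=\eta(x/r)\Big(s-t+\frac{|I|\,y_1}{2c_0r^\gamma}\Big).
$$
On $\Omega(r)$, the derivatives of $\varphi$ of order at most $m$ are bounded by $C(|s-t|r^{-m}+|I|r^{1-m-\gamma})$. Since $|\Omega(r)|\le Cr^d$, we obtain (4.1).

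The box $P:=\{5r/8<x<7r/8,\ \max_i|y_i|<c_0r^\gamma\}$ is contained in $\Omega(r)$. On $P$, the function $t+\varphi$ is an affine function of $y_1$ whose range is the interior of $I$. Hence
$$
\int_P|\partial_{y_1}^m(f\circ(t+\varphi))|^p=c\,r^d(\varepsilon r^{a-1})^q\,\frac1{|I|}\int_I|f^{(m)}|^p .
$$
Since $d+(a-1)q=(m-1)pa$, this gives (4.2). The last assertion follows from $r^{(m-1)pa}=(|I|/\varepsilon)^\beta$. □

The gliding hump argument of [4, Proposition 4.1] takes the following form at the vertex. Note that the level $t$ is *fixed*.

**Lemma 4.3.** *Let $t\in\mathbb R$ and $\tau_i\to0$. Let $\varphi_i\in E$ vanish outside $\Omega(\tau_i)$, with $\|\varphi_i\|\to0$. Then the integrals $\int_{\Omega(\tau_i)}|\nabla^m(f\circ(t+\varphi_i))|^p$ do not tend to infinity.*

*Proof.* Pass to a subsequence such that $\tau_{i+1}\le\tau_i/2$ and $\sum\|\varphi_i\|<\infty$. Then $g:=t+\sum\varphi_i$ belongs to $E$, and equals $t+\varphi_i$ on the disjoint sets $\Omega(\tau_i)$. Since $f\circ g\in E$, the integrals of the subsequence are summable. □

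## 5 Degeneracy below the critical order

**Theorem 5.1.** *If $a<0$, the functions which act on $E$ are the affine ones.*

*Proof.* Affine functions act, since $E$ contains the constants. Conversely, let $f$ act on $E$.

*Step 1: $f$ is a polynomial.* Otherwise $h:=|f^{(m)}|^p$ has a Lebesgue point $s$ with $h(s)>0$. Then $\int_Ih\ge c_1\min(1,|I|)$ for all intervals $I$ centered at $s$, with some $c_1>0$. We apply Lemma 4.2 with $t=s$ and $\varepsilon=1/\log(1/r)$, and we let $r\to0$. Then $\|\varphi\|\to0$, while the right-hand side of (4.2) is at least
$$
c\,c_1\,\varepsilon^q\min\big(r^{(m-1)pa},\ r^{((m-1)p-1)a-(\gamma-1)}\big).
$$
Both exponents are negative, so this tends to infinity. That contradicts Lemma 4.3.

*Step 2: the degree.* If $0<\delta<-a$, then $x^{-\delta}\in E$. All iterates of $f$ act on $E$. If $f$ had degree $k\ge2$, we would get $x^{-\delta k^N}\in L_p(\Omega)$ for every $N$, which is false. □

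**Remark 1.** On $\mathbb R^n$, the space $W^2_1$ escapes Dahlberg's theorem. On a cusp it does not, because $d>2$.

## 6 Reduction to the leading term

For $f\in W^m_{p,loc}(\mathbb R)$ and $g\in E$, let
$$
J_j(g):=\int_{\Omega_j}|f^{(m)}(g)|^p\,|\nabla g|^q .
$$

**Proposition 6.1.** *Let $a\ge0$ and $f\in W^m_{p,loc}(\mathbb R)$. In case $a=0$, $p>1$, assume also that $f',\dots,f^{(m-1)}$ are bounded. Suppose that $\sum_jJ_j(g)<\infty$ for all $g\in E$. Then:*

1. *$f$ acts on $E$;*
2. *$T_f$ is bounded, if $\sum_jJ_j$ is bounded on bounded subsets of $E$;*
3. *$T_f$ is continuous at $g$, if every sequence $g_i\to g$ satisfies*
$$
\lim_{L\to\infty}\ \limsup_{i\to\infty}\ \sum_{j\ge L}J_j(g_i)=0. \tag{6.1}
$$

*Proof.* For smooth $f$ and $1\le|\alpha|\le m$, the Faà di Bruno formula expresses $\partial^\alpha(f\circ g)$ as a linear combination of the terms
$$
f^{(k)}(g)\,\partial^{\alpha_1}g\cdots\partial^{\alpha_k}g,\qquad\alpha_1+\dots+\alpha_k=\alpha,\quad|\alpha_i|\ge1. \tag{6.2}
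$$
This holds for $g\in E$ by local mollification, in view of (3.1) and the continuity of $g$. We now consider the terms (6.2) for the given $f$.

*Step 1: the terms with $k<m$.* By (3.1) and the Hölder inequality, the product of derivatives in (6.2) is a bounded continuous map from $E$ to $L_{q/|\alpha|}(\Omega)\hookrightarrow L_p(\Omega)$. The factor $f^{(k)}(g)$ is uniformly bounded when $g$ lies in a bounded subset of $E$. It depends continuously on $g$ for convergence in measure. Hence these terms define bounded continuous maps from $E$ to $L_p(\Omega)$. So does $f\circ g$ itself, because either $E\hookrightarrow L_\infty(\Omega)$ or $f$ is Lipschitz continuous.

*Step 2: the terms with $k=m$.* Fix $R$ and $L$, and let $\Omega':=\Omega\cap\{x>r_L\}$. There is a compact interval $K$ which contains $g(\Omega')$ whenever $\|g\|\le R$. Choose smooth functions $f_\nu$ converging to $f$ in $W^m_p(K)$, and apply (3.2) to $h=|f^{(m)}-f_\nu^{(m)}|^p$ for $j<L$. We find that the terms with $k=m$ for $f_\nu$ converge to those for $f$ in $L_p(\Omega')$, uniformly for $\|g\|\le R$. The other terms converge too, since $f_\nu\to f$ in $C^{m-1}(K)$.

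Consequently the Faà di Bruno formula holds for $f$, and its terms with $k=m$ are continuous from $E$ to $L_p(\Omega')$. The $p$-th power of such a term has integral at most $J_j(g)$ over $\Omega_j$. The three assertions follow. □

For the chain rule on $\mathbb R^n$ under similar assumptions, see [5].

## 7 The critical order

**Lemma 7.1.** *Let $a=0$. Let $(t_i)_{i\ge1}$ be a real sequence, which we assume bounded and monotone if $p=1$. Given numbers $\delta_i>0$, there exist $\tau_i\in(0,\delta_i)$ and $g_0\in E$ such that the sets $\Omega(\tau_i)$ are disjoint and $g_0=t_i$ on $\Omega(\tau_i)$.*

*Proof.* For $R\ge1$, let $\psi_R(x):=1-\rho(R^{-1}\log(1/x))$. Then $\psi_R=1$ for $x\le e^{-R}$, and $\psi_R=0$ for $x\ge e^{-R/2}$. Moreover $|\psi_R^{(k)}|\le CR^{-1}x^{-k}$ for $1\le k\le m$. Since $mp=d$, we obtain
$$
\|\psi_R\|^p\le C\big(e^{-dR/2}+R^{1-p}\big).
$$
Put $t_0:=0$. Choose $R_1,\tau_1,R_2,\tau_2,\dots$ successively, with
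$$
\tau_i<\min(\delta_i,e^{-R_i}),\qquad e^{-R_{i+1}/2}<\tau_i/2 .
$$
If $p>1$, take $R_i$ so large that also $|t_i-t_{i-1}|\,\|\psi_{R_i}\|\le2^{-i}$. If $p=1$, the norms $\|\psi_{R_i}\|$ are bounded and $\sum|t_i-t_{i-1}|<\infty$. In both cases the series $g_0:=\sum_i(t_i-t_{i-1})\psi_{R_i}$ converges in $E$ and has the required values. □

**Theorem 7.1.** *Let $a=0$. A function $f$ acts on $E$ if and only if*

- *$f'\in W^{m-1}_\infty(\mathbb R)$, in case $p>1$;*
- *$f\in W^m_{\infty,loc}(\mathbb R)$, in case $p=1$.*

*The operator $T_f$ is then bounded and continuous.*

*Proof. Step 1: sufficiency.* We take a bounded, respectively locally bounded, representative of $f^{(m)}$. For $\|g\|\le R$ we have $J_j(g)\le C(f,R)\int_{\Omega_j}|\nabla g|^q$. By (3.1), all the assumptions of Proposition 6.1 hold.

*Step 2: necessity of the bound on $f^{(m)}$.* Let $f$ act on $E$. Suppose that $h:=|f^{(m)}|^p$ is not essentially bounded on $\mathbb R$ if $p>1$, or on some bounded interval if $p=1$. Then there are Lebesgue points $t_i$ of $h$, satisfying the assumption of Lemma 7.1, with $h(t_i)>2^{iq}$.

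Apply Lemma 4.2 with $s=t=t_i$ and $\varepsilon=2^{-i}$. The length $|I|=2^{-i}r^{\gamma-1}$ tends to $0$ with $r$. So there is $\delta_i>0$ such that the right-hand side of (4.2) is at least $c$ for $r<\delta_i$. Take $\tau_i$ and $g_0$ from Lemma 7.1, and let $\varphi_i$ be the test function corresponding to $r=\tau_i$. Since $\|\varphi_i\|\le C2^{-i}$, the function $g:=g_0+\sum\varphi_i$ belongs to $E$. But $\int_{\Omega(\tau_i)}|\nabla^m(f\circ g)|^p\ge c$ for all $i$, a contradiction.

*Step 3: necessity of the bound on $f'$, for $p>1$.* Suppose that $|f'(t_i)|\ge2^{i+1}$ for some sequence $(t_i)$. Take $\tau_i$ and $g_0$ from Lemma 7.1. Fix $i$ and a nonzero $\zeta\in C_c^\infty(\tau_i/2,\tau_i)$. Let $\phi_\lambda$ be the positive multiple of $\zeta(x)\sin\lambda x$ whose norm is $2^{-i}$.

As $\lambda\to\infty$, the derivatives of $\phi_\lambda$ of order less than $m$ tend uniformly to $0$. The $m$-th derivative remains bounded, and its norm in $L_p(\Omega)$ tends to $2^{-i}$. Since $f^{(m)}$ is bounded, the chain rule gives
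$$
\big\|\partial_x^m(f\circ(t_i+\phi_\lambda))-f'(t_i)\,\partial_x^m\phi_\lambda\big\|_\infty\to0 .
$$
Hence, for $\lambda$ large, $\varphi_i:=\phi_\lambda$ satisfies $\int_{\Omega(\tau_i)}|\partial_x^m(f\circ(t_i+\varphi_i))|^p\ge1$. The function $g_0+\sum\varphi_i$ yields the same contradiction as in Step 2.

Thus $f'$ and $f^{(m)}$ are bounded. So are the intermediate derivatives, by the Landau–Kolmogorov inequality. □

## 8 Acting functions above the critical order

**Theorem 8.1.** *Let $a>0$.*

1. *If $\beta\ge1$, then $f$ acts on $E$ if and only if $f\in W^m_{p,loc}(\mathbb R)$. The operator $T_f$ is then bounded and continuous.*
2. *If $\beta<1$, then $f$ acts on $E$ if and only if $f\in W^m_{p,loc}(\mathbb R)$ and $M_f(t)<\infty$ for every $t\in\mathbb R$.*

*Proof.* By Lemma 4.1, we may assume $f\in W^m_{p,loc}(\mathbb R)$. Since $q-1\ge p$ and the $N_j$ are seminorms, Lemma 3.1 gives
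$$
\sum_jN_j(g)^{q-1}\le C\|g\|^{q-1},\qquad\lim_{L\to\infty}\limsup_{i\to\infty}\sum_{j\ge L}N_j(g_i)^{q-1}=0\quad\text{if }g_i\to g. \tag{8.1}
$$

*Step 1: the case $\beta\ge1$.* Here $\kappa_j\le1$. Since $E\hookrightarrow L_\infty(\Omega)$, estimate (3.2) gives $J_j(g)\le C(f,R)N_j(g)^{q-1}$ for $\|g\|\le R$. We conclude by (8.1) and Proposition 6.1.

*Step 2: sufficiency for $\beta<1$.* First, $a<1$. Indeed $a\ge1$ would imply $\theta\ge1/\gamma$ and $(m-1)p\ge d>\gamma$, hence $\beta>1$. Thus $b=a$ and $\kappa_j=\omega_j^{\beta-1}$.

Let $\|g\|\le R$, and let $Q$ be a cell of $\Omega_j$. By Proposition 3.1 and (3.3), the interval $g(Q)$ has length at most $CR\omega_j$, and its distance to $g(0)$ is at most $CR\omega_j^\theta$. Choose $K=K(R)\ge1$ with $K^\theta\ge CR$. Choose $j_0=j_0(R)$ with $K\omega_{j_0}\le1$. For $j\ge j_0$, the set $g(Q)$ is contained in a compact interval $I$ such that
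$$
|I|=K\omega_j\le1,\qquad\operatorname{dist}(g(0),I)\le|I|^\theta. \tag{8.2}
$$
Now (3.2) gives
$$
J_j(g)\le CK^{1-\beta}N_j(g)^{q-1}\sup\{A_f(I):\ I\text{ satisfies (8.2)}\},\qquad j\ge j_0. \tag{8.3}
$$
It also gives $J_j(g)\le C(f,R)$ for $j<j_0$. Therefore
$$
\sum_jJ_j(g)\le C(f,R)\big(1+M_f(g(0))\big). \tag{8.4}
$$
If $M_f$ is finite everywhere, then $f$ acts on $E$ by Proposition 6.1.

*Step 3: necessity for $\beta<1$.* Assume that $f$ acts and that $M_f(t)=\infty$. There are intervals $I_i$, with centers $s_i$, such that $|s_i-t|\le2|I_i|^\theta$ and $A_f(I_i)\to\infty$. Since $|f^{(m)}|^p$ is locally integrable, $|I_i|\to0$. For large $i$, define $\varepsilon_i$ and $\tau_i$ by
$$
\varepsilon_i:=\max\big(|I_i|^{1/2},\ A_f(I_i)^{-1/(2q)}\big),\qquad\omega(\tau_i)=|I_i|/\varepsilon_i. \tag{8.5}
$$
Then $\varepsilon_i\to0$, $\tau_i\to0$ and $\varepsilon_i^{q-\beta}A_f(I_i)\to\infty$. Moreover $|s_i-t|\,\tau_i^{-a}\le2\varepsilon_i^\theta$. So the test functions of Lemma 4.2 tend to $0$ in $E$, while the integrals (4.2) tend to infinity. This contradicts Lemma 4.3. □

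## 9 Failure of automatic boundedness and continuity

A single function $g$ tests $f$ only along a tangential region at the level $g(0)$. A neighborhood of $g$ tests $f$ at all nearby levels. This is why acting and being bounded are different properties.

**Theorem 9.1.** *Let $a>0$ and $\beta<1$. Let $f$ act on $E$, and let $g\in E$.*

1. *If $g(0)\notin S_f$, then $T_f$ is continuous at $g$.*
2. *If $g(0)\in S_f$, then $T_f$ is unbounded on every neighborhood of $g$.*

*Moreover, $T_f$ is bounded if and only if it is continuous, and this holds if and only if $S_f$ is empty.*

*Proof. Step 1: continuity.* Assume that $A_f$ is bounded on the subintervals of a neighborhood $V$ of $g(0)$. Let $g_i\to g$, with $\|g_i\|\le R$. Since $g_i(0)\to g(0)$, the intervals (8.2) associated with $g_i$ lie in $V$ as soon as $i$ and $j$ are large. By (8.3), for such $i$ and $j$, we have $J_j(g_i)\le C_1N_j(g_i)^{q-1}$, with $C_1$ independent of $i,j$. Then (8.1) gives (6.1).

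*Step 2: unboundedness.* Let $t:=g(0)\in S_f$. By Lemma 3.3, it suffices to treat the case where $g=t$ near the vertex. There are intervals $I_i$, with centers $s_i\to t$, such that $|I_i|\to0$ and $A_f(I_i)\to\infty$. Define $\varepsilon_i,\tau_i$ by (8.5). Let $\varphi_i$ be given by Lemma 4.2 for $r=\tau_i$ and $I=I_i$, *with $s_i$ in place of $t$*. Then $\|\varphi_i\|\le C\varepsilon_i$, so that
$$
g_i:=g+(s_i-t)+\varphi_i\longrightarrow g\quad\text{in }E.
$$
For large $i$, we have $g_i=s_i+\varphi_i$ on $\Omega(\tau_i)$. Hence $\|f\circ g_i\|^p\ge c\,\varepsilon_i^{q-\beta}A_f(I_i)\to\infty$.

*Step 3: the equivalences.* If $S_f$ is empty, then $T_f$ is continuous by Step 1. Also $M_f$ is locally bounded, so $T_f$ is bounded by (8.4) and Proposition 6.1. If $S_f$ contains a point $t$, Step 2 applied to the constant function $t$ shows that $T_f$ is neither bounded nor continuous. □

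It remains to see that $S_f$ can be nonempty.

**Theorem 9.2.** *Let $a>0$ and $\beta<1$. A set $S\subset\mathbb R$ is the singular set of a function which acts on $E$ if and only if $S$ is closed and nowhere dense.*

*Proof. Step 1: necessity.* Let $f$ act on $E$. For each positive integer $k$, let $F_k$ be the set of points $t$ such that $A_f(I)\le k$ for all $I$ containing $t$ in their interior. The sets $F_k$ are closed, and they cover $\mathbb R$ by Theorem 8.1. By the Baire theorem, the union of their interiors is dense. This union does not meet the closed set $S_f$.

*Step 2: construction.* If $S$ is empty, take $f=0$. Otherwise, choose a sequence $(t_i)_{i\ge1}$ in $\mathbb R\setminus S$ whose set of cluster points is $S$. For instance, take a finite $1/k$-net of $S\cap[-k,k]$ for each $k$, and move each of its points out of $S$ by less than $1/k$. Put
$$
\delta_i:=\min(1,\operatorname{dist}(t_i,S)),\qquad\mu_i:=2^{-i}\delta_i^{(1-\beta)/\theta}.
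$$
Since $\beta<1$, there is an interval $I_i$ centered at $t_i$ with $|I_i|\le2^{-i}\delta_i$ and $\mu_i|I_i|^{\beta-1}\ge i$. Let
$$
h:=\sum_i\frac{\mu_i}{|I_i|}\,\chi_{I_i}\in L_1(\mathbb R),
$$
and let $f$ be an $m$-th primitive of $h^{1/p}$.

*Step 3: verification.* Since $A_f(I_i)\ge i$, we have $S\subseteq S_f$. A point $t\notin S$ has a neighborhood which meets only finitely many $I_i$, so $h$ is bounded near $t$. Hence $t\notin S_f$ and $M_f(t)<\infty$.

Finally, let $t\in S$, $|I|\le1$ and $\operatorname{dist}(t,I)\le|I|^\theta$. All points of $I$ are within $2|I|^\theta$ of $t$, while $\operatorname{dist}(I_i,S)\ge\delta_i/2$. Thus $I$ meets $I_i$ only if $\delta_i\le4|I|^\theta$, and
$$
\int_Ih\le\sum_i2^{-i}\big(4|I|^\theta\big)^{(1-\beta)/\theta}\le C|I|^{1-\beta}.
$$
So $M_f$ is finite everywhere, and $f$ acts on $E$ by Theorem 8.1. □

**Corollary 9.1.** *Let $n,m\ge2$ and $1\le p<\infty$. There exist a power cusp $\Omega\subset\mathbb R^n$ and a function $f$ acting on $W^m_p(\Omega)$, with $T_f$ neither bounded nor continuous, if and only if $mp>n$.*

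*Proof.* If $mp\le n$, then $a<0$ for every $\gamma>1$, and Theorem 5.1 applies. If $mp>n$, let $\gamma$ increase to $(mp-1)/(n-1)>1$. Then $a$ and $\beta$ are positive and tend to $0$, so Theorems 9.1 and 9.2 apply. □

**Remark 2.** Here is an explicit example. Let $n=m=p=\gamma=2$, so that $a=1/2$, $\theta=1/3$ and $\beta=2/3$. Define $f$ by $f(0)=f'(0)=0$ and
$$
f'':=\sum_{i\ge1}2^{3i/2}\chi_{I_i},\qquad I_i:=[2^{-i},\,2^{-i}+2^{-4i}].
$$
The function $f$ is convex, Lipschitz continuous and of class $C^1$, and $f''$ is bounded near every $t\ne0$. Since $\int_{I_i}|f''|^2=2^{-i}$, we have $M_f(0)\le4$, whereas $A_f(I_i)=2^{i/3}$. Hence, on $\Omega=\{0<x<1,\ |y|<x^2\}$, we have $f\circ g\in W^2_2(\Omega)$ for every $g\in W^2_2(\Omega)$, and yet $\|f\circ g_i\|\to\infty$ for some sequence $g_i\to0$.
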